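# THE COST OF VERIFIABILITY IN GLOBAL OPTIMALITY CONDITIONS FOR QUADRATIC PROBLEMS WITH MIXED VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard sufficient global optimality conditions for problems with box and bivalent constraints use the Hessian and one first-order slack for each of the $n$ variables. We identify the weakest sufficient condition in these data and ask, for quadratic objectives, by what factor a verifiable condition must miss it. We prove that, unless P = NP, every polynomial-time condition misses it by a factor $n^{1/(\log\log n)^c}$ for some constant $c$, even when all slacks are equal. Conversely, semidefinite conditions attain the factor $O(n^{1/4}\log n)$ for equal positive slacks and $O(n^{1/2}\log n)$ for arbitrary nonnegative slacks. It follows that quadratic programming with a ratio objective (QP-Ratio) is NP-hard to approximate within $n^{1/(\log\log n)^c}$ and can be approximated within $O(n^{1/4}\log n)$. The earlier bounds were APX-hardness and $\tilde O(n^{1/3})$.

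**Keywords.** Global optimality conditions, mixed variables, quadratic underestimators, semidefinite programming, hardness of approximation.

**Mathematics Subject Classification.** 90C20, 90C26, 90C46, 68Q17.

## 1. INTRODUCTION

This paper concerns the problem

$$
(MP)\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x_i\in[u_i,v_i],\ i\in I,\qquad x_i\in\{u_i,v_i\},\ i\in J,
$$

where $n\ge2$, the sets $I,J$ partition $\{1,\dots,n\}$, $u_i<v_i$, and $f$ is of class $C^2$ near the box $\prod_i[u_i,v_i]$. With $f$ quadratic, the model already includes binary and box-constrained quadratic programming.

Sufficient global optimality conditions were given for binary quadratic problems in [2] and for box-constrained ones in [13]. Jeyakumar, Srisatkunarajah and Huy [14] unified them for $(MP)$ and paired them with necessary conditions. More recent work treats submodular and sparse objectives [6,8]. In general, recognizing a global minimizer is hard [15], so a verifiable sufficient condition must be expected to miss some minimizers. The remaining question is quantitative: *can a verifiable condition recognize every minimizer that is optimal by a wide margin?*

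The form of the conditions in [14] suggests how to measure the margin. They involve the candidate point only through one first-order slack per variable. We show that the weakest sufficient condition in the Hessian and the slacks is $\rho\le1$, for an explicit ratio $\rho$. We say that a sufficient condition has *factor* $\alpha$ if it holds whenever $\rho\le1/\alpha$. For quadratic $f$ we obtain the following bounds.

| Condition | Equal positive slacks | Arbitrary nonnegative slacks |
|---|---|---|
| The condition of [14] | $\Theta(n^{1/2})$ | no finite factor |
| The conditions of Section 3 | $O(n^{1/4}\log n)$ | $O(n^{1/2}\log n)$ |
| Any polynomial-time condition, if P ≠ NP | cannot attain $n^{1/(\log\log n)^c}$ | cannot attain $n^{1/(\log\log n)^c}$ |

The last row is our main result. If NP ≠ coNP, it also covers conditions that merely assert the existence of efficiently checkable multipliers. We do not determine the best possible factor exactly.

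For bivalent variables and unit slacks, $\rho$ is the value of the problem

$$
\text{(QP-Ratio)}\qquad \max_{0\ne d\in\{-1,0,1\}^n}\ \frac{\sum_{i\ne j}a_{ij}d_id_j}{\sum_i d_i^2}
$$

of Bhaskara, Charikar, Manokaran and Vijayaraghavan [4], which is the closest earlier work. They gave an $\tilde O(n^{1/3})$ approximation, improved to $\tilde O(n^{1/4})$ for bipartite matrices, and an integrality gap of roughly $n^{1/4}$ for their relaxation. They proved APX-hardness. They excluded all constant factors only under stronger hypotheses, such as the hardness of random $k$-AND formulas, and pointed out the difficulty of basing such results on P ≠ NP. For a different ratio problem, uniform sparsest cut, NP-hardness of every constant factor was announced recently [17].

To our knowledge, the bounds of [4] have remained the best for QP-Ratio. We raise its NP-hardness to an almost polynomial factor, and we determine the gap of the relaxation in [4] up to logarithmic factors.

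Section 2 derives the weakest sufficient condition. Section 3 analyses verifiable conditions based on nonseparable quadratic underestimators. Section 4 proves the lower bound. Its only deep ingredient is the PCP theorem of Dinur, Harsha and Kindler [9].

## 2. THE WEAKEST SUFFICIENT CONDITION

In this section we isolate the data used by the conditions of [14] and determine exactly what these data can certify.

We first fix notation. Let $S^n$ be the space of symmetric $n\times n$ matrices, with $\langle A,X\rangle=\operatorname{tr}(A^TX)$, and let $\mathbf 1$ be the vector of ones. Let $D$ be the feasible set of $(MP)$, let $\tilde D=\prod_i[u_i,v_i]$, and put $\Delta_i=v_i-u_i$. For $\bar x\in D$ define, as in [14],

$$
\tilde\chi_i=\begin{cases}-1&\text{if }\bar x_i=u_i,\\ +1&\text{if }\bar x_i=v_i,\\ (\nabla f(\bar x))_i&\text{if }\bar x_i\in(u_i,v_i).\end{cases}
$$

Let $H=(h_{ij})\in S^n$ satisfy $\nabla^2f(z)\succeq H$ for all $z\in\tilde D$. When $f$ is quadratic we always take $H=\nabla^2 f$. Define $A\in S^n$ and the *slacks* $w\in\mathbb R^n$ by

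$$
a_{ij}=\begin{cases}0&\text{if }i=j\in J,\\ -\frac12\Delta_i\Delta_jh_{ij}&\text{otherwise,}\end{cases}
\qquad
w_i=\begin{cases}-\Delta_i\tilde\chi_i(\nabla f(\bar x))_i&\text{if }i\in I,\\ -\Delta_i\tilde\chi_i(\nabla f(\bar x))_i+\frac12\Delta_i^2h_{ii}&\text{if }i\in J.\end{cases}
$$

We assume throughout that $w\ge0$. For quadratic $f$ this is necessary for global optimality [14, Theorem 2.1]. It forces $(\nabla f(\bar x))_i=0=w_i$ whenever $\bar x_i\in(u_i,v_i)$.

Put $|d|_w=\sum_iw_i|d_i|$ and

$$
\rho(A,w)=\inf\{r\ge0\mid d^TAd\le r|d|_w\ \text{ for all } d\in[-1,1]^n\},
$$

with $\inf\emptyset=\infty$. If $\rho(A,w)$ is finite, then scaling gives

$$
g^TAg\le\rho(A,w)\,\|g\|_\infty|g|_w\qquad\text{for all }g\in\mathbb R^n. \tag{1}
$$

We shall use the following *rounding rule*. If $a_{ii}=0$, then $d^TAd-r|d|_w$ is affine in $d_i$ on each of $[-1,0]$ and $[0,1]$. Hence $d_i$ can be moved to either $0$ or $\operatorname{sign}d_i$ without decreasing this expression. In particular, if $A$ has zero diagonal, then $\rho(A,\mathbf 1)$ is the value of QP-Ratio.

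**Theorem 2.1.** *For $(MP)$, let $\bar x\in D$ and $w\ge0$. If*

$$
[SC]\qquad\rho(A,w)\le1,
$$

*then $\bar x$ is a global minimizer. If $[SC]$ fails, then there are a quadratic $f'$ with Hessian $H$ and a point $x'\in D$, with the same $A$ and $w$, such that $x'$ does not minimize $f'$ over $D$.*

*Proof.* For $x\in D$ put $d_i=(x_i-\bar x_i)/\Delta_i\in[-1,1]$. In each of the three cases defining $\tilde\chi_i$,

$$
(\nabla f(\bar x))_i(x_i-\bar x_i)=-\Delta_i\tilde\chi_i(\nabla f(\bar x))_i\,|d_i|.
$$

Also $d_i^2=|d_i|$ for $i\in J$. Taylor's theorem therefore gives

$$
f(x)-f(\bar x)\ge|d|_w-d^TAd, \tag{2}
$$

with equality for quadratic $f$. This proves the first assertion.

Now suppose that $d\in[-1,1]^n$ satisfies $d^TAd>|d|_w$. By the rounding rule we may assume that $d_i\in\{-1,0,1\}$ for $i\in J$. Let $(x_i',\chi_i')=(u_i,-1)$ if $d_i\ge0$, and $(x_i',\chi_i')=(v_i,1)$ otherwise. Define

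$$
f'(x)=\sum_i\chi_i'\tilde\chi_i(\nabla f(\bar x))_i(x_i-x_i')+\tfrac12(x-x')^TH(x-x').
$$

The pair $(f',x')$ has data $(A,w)$. The point $x$ with $x_i=x_i'+\Delta_id_i$ lies in $D$, and equality in (2) gives $f'(x)<f'(x')$. □

**Definition (Tests and factors).** A *test* is a condition on quadratic problems $(MP)$ and feasible points $\bar x$ that implies global optimality of $\bar x$. It has *factor* $\alpha(n)$ on a class of instances if it holds for every instance in the class with $w\ge0$ and $\rho(A,w)\le1/\alpha(n)$.

A test may use all the data of the problem, not only $A$ and $w$. In statements about running time the data are rational.

**Corollary 2.1 (Separable underestimators).** *The condition*

$$
[SC0]\qquad\operatorname{diag}(w)-A\succeq0
$$

*is a test. It has factor $\sqrt n$ on instances with equal positive slacks.*

*Proof.* Since $d_i^2\le|d_i|$ on $[-1,1]$, $[SC0]$ implies $[SC]$. For the second assertion, scale $f$ so that $w=\mathbf 1$. Applying (1) to a unit eigenvector gives $\lambda_{\max}(A)\le\sqrt n\,\rho(A,\mathbf 1)$. □

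For quadratic $f$, $[SC0]$ is the matrix inequality of [14, Theorem 3.1] after a diagonal scaling.

**Example 2.1.** Let $\gamma>0$, and consider the point $\bar x=0$ in the problem

$$
\min\Big\{\sum_{i=1}^nx_i-\gamma x_1\sum_{j=2}^nx_j\ \Big|\ x_1\in\{0,1\},\ x_2,\dots,x_n\in[0,1]\Big\}.
$$

Here $w=\mathbf 1$, and $d^TAd\le\gamma\sum_{j\ge2}|d_j|$ on $[-1,1]^n$, so $\rho\le\gamma$. But $[SC0]$ requires $\gamma\sqrt{n-1}\le2$. Its factor for equal slacks is thus at least $\frac12\sqrt{n-1}$. The same star appears in [4].

If the linear term $x_1$ is deleted, then $w_1=0$ and still $\rho\le\gamma$, while $[SC0]$ fails for every $\gamma>0$. So $[SC0]$ has no finite factor for arbitrary slacks.

## 3. NONSEPARABLE UNDERESTIMATORS AND VERIFIABLE CONDITIONS

In this section we spread each slack over a whole row of a matrix, instead of placing it on the diagonal, and we bound the factor of the resulting test.

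Recall from [14] that a quadratic $\ell$ is a *minimizing underestimator* of $f$ at $\bar x$ if $f(x)-f(\bar x)\ge\ell(x)-\ell(\bar x)\ge0$ on $D$.

**Theorem 3.1.** *For $(MP)$, let $\bar x\in D$. Suppose that some $Y=(y_{ij})\in\mathbb R^{n\times n}$ satisfies*

$$
[SC1]\qquad\tfrac12(Y+Y^T)\succeq A,\qquad\sum_j|y_{ij}|\le w_i,\quad i=1,\dots,n.
$$

*Then $[SC]$ holds. Moreover, with $d_i=(x_i-\bar x_i)/\Delta_i$, the function $\ell(x)=-\sum_iw_i\tilde\chi_id_i-d^TYd$ is a minimizing underestimator of $f$ at $\bar x$.*

*Proof.* For $d\in[-1,1]^n$ we have

$$
d^TAd\le d^TYd\le\sum_i|d_i|\sum_j|y_{ij}|\le|d|_w.
$$

On $D$ we have $\ell(x)=|d|_w-d^TYd$. The conclusion follows from (2). □

In both versions of Example 2.1, $[SC1]$ holds for all $\gamma\le1$: take $y_{j1}=\gamma$ for $j\ge2$ and all other entries zero.

Condition $[SC1]$ is dual to a weighted variant of the relaxation in [4]. What is new here is its analysis. For $w>0$, let $\sigma(A,w)$ be the least $r\ge0$ such that $[SC1]$ can be satisfied with $rw$ in place of $w$. Put

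$$
\Phi(X)=\sum_iw_i\max_j|X_{ij}|,\qquad\kappa=\frac{\sum_iw_i}{\min_iw_i},\qquad\alpha_w=6\ln(2\kappa)\min\{\kappa^{1/4},n^{1/2}\}.
$$

Gaussian rounding, as in [7,16], is inefficient when the diagonal of $X$ is uneven. We therefore first split $X$, using the spectrum of an operator built from its large diagonal entries.

**Lemma 3.1.** *Let $w>0$ and $X\succeq0$. There are centred Gaussian vectors $g^0,\dots,g^k$ in $\mathbb R^n$ such that*

$$
\sum_{s=0}^k\mathbb E\,g^s(g^s)^T=X,\qquad\sum_{s=0}^k\mathbb E\,\|g^s\|_\infty|g^s|_w\le\alpha_w\Phi(X).
$$

*Proof.* We may assume that $X\neq0$ and, by scaling, that $\min_iw_i=1$ and $\Phi(X)=1$. Then $\kappa=\sum_iw_i\ge n$ and

$$
\operatorname{tr}X\le\sum_iw_iX_{ii}\le1.
$$

Write $X_{ij}=p_i^Tp_j$ with $p_i\in\mathbb R^n$. Fix $\tau\in[1/\kappa,1]$ and put

$$
L=\{j\mid X_{jj}>\tau\},\qquad T=\sum_{j\in L}p_jp_j^T,\qquad k=\lceil\log_2\kappa\rceil.
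$$

Then $|L|\le\min\{n,1/\tau\}$, and the spectrum of $T$ lies in $[0,1]\subseteq[0,2^k\tau]$.

Let $\Pi_0$ be the spectral projection of $T$ for $[0,\tau]$. For $1\le s\le k$, let $\Pi_s$ be the one for $(2^{s-1}\tau,2^s\tau]$. Take a standard Gaussian vector $\xi$ and set $g_i^s=\xi^T\Pi_sp_i$. The projections sum to the identity, so the covariances of the $g^s$ sum to $X$.

We claim that every coordinate of $g^s$ has variance at most $2^s\tau$. For $j\notin L$ this holds because $\|\Pi_sp_j\|_2^2\le X_{jj}\le\tau$. For $j\in L$ it holds because $\Pi_sp_jp_j^T\Pi_s\preceq\Pi_sT\Pi_s$, and the latter matrix has norm at most $2^s\tau$.

If a centred Gaussian vector $g$ has all variances at most $\beta$, then Jensen's inequality gives

$$
\exp\Big(\frac{\mathbb E\|g\|_\infty^2}{4\beta}\Big)\le\sum_j\mathbb E\exp\Big(\frac{g_j^2}{4\beta}\Big)\le\sqrt2\,n.
$$

Hence $\mathbb E\|g^s\|_\infty^2\le4\cdot2^s\tau\ln(2n)$. By the Cauchy–Schwarz inequality,

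$$
\sum_{s=0}^k\mathbb E\,\|g^s\|_\infty|g^s|_w\le2\sqrt{\ln(2n)}\ \sum_iw_i\sum_{s=0}^k\sqrt{2^s\tau}\,\|\Pi_sp_i\|_2. \tag{3}
$$

The terms with $s=0$ contribute at most $\sqrt\tau\sum_iw_i\sqrt{X_{ii}}\le\sqrt{\tau\kappa}$ to the double sum. For the remaining terms, note that

$$
\sum_{s=1}^k2^s\tau\|\Pi_sp_i\|_2^2\le2p_i^TTp_i=2\sum_{j\in L}X_{ij}^2\le2|L|\max_jX_{ij}^2 .
$$

By Cauchy–Schwarz in $s$, these terms contribute at most $\sqrt{2k|L|}\,\Phi(X)$. The double sum in (3) is therefore at most

$$
\sqrt{\tau\kappa}+\sqrt{2k|L|}.
$$

This is at most $(1+\sqrt{2k})\kappa^{1/4}$ for $\tau=\kappa^{-1/2}$, and at most $(1+\sqrt{2k})n^{1/2}$ for $\tau=1/\kappa$. Choose the better value of $\tau$. Since $k\le\log_2(2\kappa)$ and $\kappa\ge n\ge2$, we have $1+\sqrt{2k}\le3\sqrt{\ln(2\kappa)}$, and the lemma follows. □

**Theorem 3.2.** *For $A\in S^n$ and $w>0$,*

$$
\rho(A,w)\le\sigma(A,w)\le\alpha_w\,\rho(A,w).
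$$

*In particular, $[SC1]$ has factor $6n^{1/4}\ln(2n)$ on instances with equal positive slacks.*

*Proof.* The first inequality follows from the proof of Theorem 3.1. Put $r=\alpha_w\rho(A,w)$. By (1) and Lemma 3.1,

$$
\langle A,X\rangle=\sum_s\mathbb E\,(g^s)^TAg^s\le r\,\Phi(X)\qquad\text{for all }X\succeq0. \tag{4}
$$

Let $\mathcal Y$ be the set of matrices $Y$ with $\sum_j|y_{ij}|\le rw_i$ for all $i$, and let $\mathcal X=\{X\succeq0\mid\operatorname{tr}X=1\}$. Both sets are compact and convex, and $\max_{Y\in\mathcal Y}\langle Y,X\rangle=r\Phi(X)$. The minimax theorem gives

$$
\max_{Y\in\mathcal Y}\lambda_{\min}\big(\tfrac12(Y+Y^T)-A\big)=\min_{X\in\mathcal X}\big(r\Phi(X)-\langle A,X\rangle\big). \tag{5}
$$

The right side is nonnegative by (4). Hence $\sigma(A,w)\le r$. □

Identity (5) holds for every $r\ge0$. So $\sigma(A,w)$ is the larger of $0$ and $\max\{\langle A,X\rangle\mid X\succeq0,\ \Phi(X)=1\}$.

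**Example 3.1.** The following construction from [4] shows that the exponent $1/4$ in Theorem 3.2 is sharp. Let $n=k+k^2$ and $w=\mathbf 1$. Let $B$ be a $k\times k^2$ matrix of independent uniform signs, and define $A$ by $d^TAd=y^TBz$ for $d=(y,z)$.

Let $X$ be the Gram matrix of the $k$ coordinate vectors of $\mathbb R^k$ followed by the columns of $B/k$. Then $\Phi(X)=2k$ and $\langle A,X\rangle=k^2$, so $\sigma\ge k/2$.

If $d\in\{-1,0,1\}^n$ has $t$ nonzero entries, then $d^TAd$ is a sum of at most $kt$ independent signs. By Hoeffding's inequality, it exceeds $t\sqrt{2k\ln(6n)}$ with probability at most $(6n)^{-t}$. There are at most $(2n)^t$ such vectors, and $\sum_{t\ge1}3^{-t}<1$. So some $B$ gives $\rho\le\sqrt{2k\ln(6n)}$, and then $\sigma/\rho=\Omega(n^{1/4}/\sqrt{\log n})$.

**Remark 3.1.** The number $\sigma(A,w)$ is the value of a semidefinite program. A large multiple of the identity supplies both a strictly feasible $Y$ and a bound on the optimum. The ellipsoid method [11] therefore computes $\sigma$ within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Given a rational threshold $r>0$, we can thus accept whenever $\sigma\le r/2$ and reject whenever $\sigma>r$. So the tests of this section become deterministic polynomial-time tests when their factors are doubled.

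**Corollary 3.1 (Approximation of QP-Ratio).** *The value of QP-Ratio can be approximated within $O(n^{1/4}\log n)$ in deterministic polynomial time. The relaxation of [4],*

$$
\max\{\langle A,X\rangle\mid X\succeq0,\ \operatorname{tr}X=1,\ |X_{ij}|\le X_{ii}\text{ for all }i,j\},
$$

*has integrality gap at most $6n^{1/4}\ln(2n)$.*

*Proof.* Vectors with two nonzero entries show that $\rho(A,\mathbf 1)\ge\max_{i,j}|a_{ij}|$. So Remark 3.1 gives $\sigma(A,\mathbf 1)$ within a factor $2$, and Theorem 3.2 applies. Every feasible $X$ of the relaxation has $\Phi(X)=1$, so the second assertion follows from (4). □

**Remark 3.2.** Gaussian sampling also produces a solution of QP-Ratio of this quality. Let $A\ne0$, and take $X\succeq0$ with $\Phi(X)=1$ and $\langle A,X\rangle\ge\sigma/2$. The random variable

$$
\sum_s\Big((g^s)^TAg^s-\frac{\sigma}{4\alpha_{\mathbf 1}}\|g^s\|_\infty\|g^s\|_1\Big)
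$$

has mean at least $\sigma/4$. Its absolute value is at most $2n\sigma\sum_s\|g^s\|_2^2$, so its second moment is $O(n^2\sigma^2)$. It is therefore positive with probability $\Omega(n^{-2})$. In that event, the rounding rule turns some $g^s/\|g^s\|_\infty$ into a ternary vector of ratio greater than $\sigma/(4\alpha_{\mathbf 1})$.

Theorem 3.2 does not cover zero slacks, which occur at every interior coordinate of $\bar x$. We now remove this restriction, and the dependence on $\kappa$, by testing each scale of $|d|_w$ separately.

If $w=0$, then $[SC]$ is simply $A\preceq0$. Otherwise put

$$
Z=\{i\mid w_i=0\},\qquad w_0=\min_{i\notin Z}w_i,\qquad a=1+\max_{i,j}|a_{ij}|,\qquad t_0=\min\Big\{w_0,\frac{w_0^2}{2a}\Big\}.
$$

Let $\mathcal T$ consist of $t_0,2t_0,4t_0,\dots$, up to the first term that is at least $\sum_iw_i$. Its cardinality is polynomial in the input size. For $t\in\mathcal T$ define

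$$
\Lambda_t=\operatorname{diag}\big(\min\{1,t/w_i\}\big),\qquad A^t=\Lambda_tA\Lambda_t,\qquad w_i^t=\max\big\{\min\{w_i,t\},\,t/n\big\},
$$

where $t/0=\infty$. Let $A_{ZZ}$ be the principal submatrix of $A$ indexed by $Z$.

**Theorem 3.3.** *Let $w\ge0$ and $w\ne0$. The condition*

$$
[SC2]\qquad A_{ZZ}\preceq0\quad\text{and}\quad\sigma(A^t,w^t)\le\tfrac16\ \text{ for all }t\in\mathcal T
$$

*implies $[SC]$, and it has factor $36\sqrt n\,\ln(2n^2)$.*

*Proof.* Assume $[SC2]$. Let $d\in[-1,1]^n$ and $\mu=|d|_w$. We show that $d^TAd\le\mu$ by considering three cases.

*Case 1.* $\mu=0$. Then $d$ is supported on $Z$, so $d^TAd\le0$.

*Case 2.* $\mu\ge t_0$. Choose $t\in\mathcal T$ with $\mu\le t\le2\mu$. Since $w_i|d_i|\le t$, the vector $e=\Lambda_t^{-1}d$ lies in $[-1,1]^n$. Also $|e|_{w^t}\le\mu+t\le3\mu$. By the first inequality of Theorem 3.2,

$$
d^TAd=e^TA^te\le\mu/2 .
$$

*Case 3.* $0<\mu<t_0$. Write $d=y+z$, with $y$ supported on $Z$ and $z$ on its complement. Put $\theta=t_0/\mu>1$ and $d'=y+\theta z$. Then $|d'|_w=t_0$, and $d'\in[-1,1]^n$ because $t_0\le w_0$. We have $y^TAy\le0$ and $\|z\|_1\le\mu/w_0$. Applying Case 2 to $d'$, we obtain

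$$
d^TAd\le\frac{d'^TAd'}{\theta}+(1-\theta)z^TAz\le\frac\mu2+\theta a\frac{\mu^2}{w_0^2}=\frac\mu2+\frac{at_0}{w_0^2}\,\mu\le\mu .
$$

Thus $[SC]$ holds.

Conversely, suppose that $\rho(A,w)\le1/(36\sqrt n\ln(2n^2))$. Finiteness of $\rho(A,w)$ gives $A_{ZZ}\preceq0$. The matrix $\Lambda_t$ maps $[-1,1]^n$ into itself, and $|\Lambda_te|_w\le|e|_{w^t}$. Hence $\rho(A^t,w^t)\le\rho(A,w)$. The entries of $w^t$ lie in $[t/n,t]$, so $\alpha_{w^t}\le6\sqrt n\ln(2n^2)$. Theorem 3.2 now gives $[SC2]$. □

## 4. LIMITS OF VERIFIABLE CONDITIONS

In this section we prove the lower bound, by a deterministic reduction from constraint satisfaction.

A *constraint system* $\Psi$ of arity $q$ has finitely many variables and $m$ constraints. Constraint $r$ is given by a set of at most $q$ variables and an explicit list $E_r$ of the assignments to these variables that it accepts. Let $\operatorname{val}(\Psi)$ be the largest fraction of constraints satisfied by a single assignment.

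We use the main construction of Dinur, Harsha and Kindler [9, Section 5], taken before their final sequential repetition. Its verifier uses $O(\log N)$ random bits and has polynomially many accepting answers for each random string. Listing these answers gives the following statement.

**PCP theorem [9].** *There are a constant $c_0\ge1$ and a polynomial-time map from Boolean formulas of sufficiently large size $N$ to constraint systems $\Psi$ of arity $q\le(\log\log N)^{c_0}$, with the following properties. If the formula is satisfiable, then $\operatorname{val}(\Psi)=1$. Otherwise $\operatorname{val}(\Psi)\le N^{-1/(\log\log N)^{c_0}}$.*

The obstacle with a ratio objective is that a solution may satisfy a tiny part of $\Psi$ and set everything else to zero. We prevent this by adding a Euclidean norm to the denominator. A solution using a fraction $\eta$ of the constraints then gains $\eta$ but pays at least $\sqrt\eta$. We realize this norm by continuous variables with linear costs, and then replace those variables by averages of many variables on which the objective is multilinear.

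Several ingredients have precedents. Decoding short lists of labels from a PCP with many queries follows [10]. Linear constraints and Euclidean embeddings were used for the hardness of norm problems in [12] and [5], respectively.

Let $E$ be the disjoint union of the lists $E_r$, and call its elements *views*. Let $m_\nu\ge1$ be the number of constraints containing the variable $\nu$, so that $\sum_\nu m_\nu\le qm$. Let $E_{\nu b}$ be the set of views that give $\nu$ the value $b$. We consider only pairs $(\nu,b)$ for which this set is nonempty. For $y\in\mathbb R^E$, write $y_F$ for its restriction to $F\subseteq E$, and define

$$
Q(y)=\frac1m\|y\|_2^2,\qquad P(y)=\max_r\|y_{E_r}\|_2,\qquad S(y)=\frac1{qm}\sum_{\nu,b}\sqrt{m_\nu}\,\|y_{E_{\nu b}}\|_2 .
$$

**Lemma 4.1.** *Let $0<\delta\le1$, and suppose that*

$$
\operatorname{val}(\Psi)<\Big(\frac{\delta}{2q}\Big)^{2q+2}. \tag{6}
$$

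*Then $Q(y)\le\delta P(y)\big(S(y)+\sqrt{Q(y)}\big)$ for all $y\in\mathbb R^E$.*

*Proof.* Suppose that $y$ violates the inequality, and scale it so that $P(y)=1$. Then

$$
Q(y)>\delta^2,\qquad S(y)<Q(y)/\delta .
$$

Put $t_{\nu b}=\|y_{E_{\nu b}}\|_2/\sqrt{m_\nu}$. For every variable $\nu$,

$$
\sum_bt_{\nu b}^2=\frac1{m_\nu}\sum_{r\text{ containing }\nu}\|y_{E_r}\|_2^2\le1 .
$$

We can therefore assign values to the variables independently at random, so that $\nu$ receives $b$ with probability at least $t_{\nu b}^2$.

Let $\theta=\delta/(2q)$. Call a view *bad* if it belongs to some $E_{\nu b}$ with $t_{\nu b}<\theta$, and *good* otherwise. Then

$$
\frac1m\sum_{e\text{ bad}}y_e^2\le\frac1m\sum_{t_{\nu b}<\theta}m_\nu t_{\nu b}^2\le\frac\theta m\sum_{\nu,b}m_\nu t_{\nu b}=\theta qS(y)<\frac{Q(y)}2 .
$$

The random assignment agrees with any given good view with probability at least $\theta^{2q}$. Distinct views of one constraint exclude each other, and $y_e^2\le1$ for all $e$. The expected fraction of satisfied constraints is thus at least

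$$
\frac{\theta^{2q}}m\sum_{e\text{ good}}y_e^2\ \ge\ \theta^{2q}\,\frac{\delta^2}2\ \ge\ \theta^{2q+2}.
$$

This contradicts (6). □

We next replace the Euclidean norms in the denominator by one $\ell_\infty$ norm and one $\ell_1$ norm.

**Lemma 4.2.** *From $\Psi$ one can compute in polynomial time a rational quadratic form $Q_0$ on $\mathbb R^s$ and a rational $k\times s$ matrix $C$, with coefficients of polynomially bounded absolute value, such that the following hold.*

*(a) If $\operatorname{val}(\Psi)=1$, then some $z\in[-1,1]^s$ has $Q_0(z)=1$ and $\|Cz\|_1\le4$.*

*(b) If (6) holds with $0<\delta\le1$, then $Q_0(z)\le2\delta\|z\|_\infty\|Cz\|_1$ for all $z\in\mathbb R^s$.*

*Proof.* By [1], one can construct in polynomial time a multiset $\Omega\subseteq\{-1,1\}^E$ such that, for uniform $\omega\in\Omega$, the coordinates $\omega_e$ are uniform and four-wise independent.

For $F\subseteq E$ let $\xi=\sum_{e\in F}\omega_ey_e$. Expanding gives $\mathbb E\xi^2=\|y_F\|_2^2$ and $\mathbb E\xi^4\le3\|y_F\|_2^4$. Hölder's inequality gives $\mathbb E\xi^2\le(\mathbb E|\xi|)^{2/3}(\mathbb E\xi^4)^{1/3}$. Hence

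$$
\tfrac12\|y_F\|_2\le\mathbb E|\xi|\le\|y_F\|_2 . \tag{7}
$$

Let $z$ have one coordinate $z_{r\omega}$ for each constraint $r$ and each $\omega\in\Omega$, so that $s=m|\Omega|$. Define $y=y(z)$ by

$$
y_e=\frac1{|\Omega|}\sum_{\omega\in\Omega}z_{r\omega}\,\omega_e\qquad(e\in E_r),
$$

and set $Q_0(z)=Q(y(z))$. The functions $\omega\mapsto\omega_e$ are orthonormal, so Bessel's inequality gives

$$
P(y(z))\le\|z\|_\infty . \tag{8}
$$

Let the coordinates of $Cz$ be

$$
\frac{\lceil\sqrt{m_\nu}\,\rceil}{qm|\Omega|}\sum_{e\in E_{\nu b}}\omega_ey_e\quad\text{for all }\nu,b,\omega,
\qquad\text{and}\qquad
\frac{\lceil\sqrt m\,\rceil}{m|\Omega|}\sum_{e\in E}\omega_ey_e\quad\text{for all }\omega .
$$

The dimensions and coefficients are polynomially bounded. By (7),

$$
\tfrac12\big(S(y)+\sqrt{Q(y)}\big)\le\|Cz\|_1\le2\big(S(y)+\sqrt{Q(y)}\big). \tag{9}
$$

Part (b) follows from Lemma 4.1, (8) and (9).

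For (a), take a satisfying assignment, and let $e(r)\in E_r$ be its view in constraint $r$. Set $z_{r\omega}=\omega_{e(r)}$. By orthonormality, $y(z)$ is the indicator vector of $\{e(1),\dots,e(m)\}$. Thus $Q(y)=1$ and $S(y)=\sum_\nu m_\nu/(qm)\le1$. Now (9) gives $\|Cz\|_1\le4$. □

**Theorem 4.1.** *Let $\Psi$ be a constraint system of arity $q$, and let $G\ge1$ be an integer. In time polynomial in $G$ and the size of $\Psi$, one can compute a rational matrix $A\in S^n$ with zero diagonal such that the following hold.*

*(a) If $\operatorname{val}(\Psi)=1$, then $x^TAx>\sum_ix_i$ for some $x\in\{0,1\}^n$.*

*(b) If $\operatorname{val}(\Psi)<(72qG)^{-(2q+2)}$, then $\rho(A,\mathbf 1)\le1/G$.*

*Proof.* Put $\delta=1/(36G)$, so that the hypothesis of (b) is (6). Take $Q_0$ and $C$ from Lemma 4.2.

*Step 1: a separable cost.* For $z\in[-1,1]^s$ and $p\in[-1,1]^k$, let

$$
Q_1(z,p)=Q_0(z)-ks\,\|Cz-4p\|_2^2,\qquad R(z,p)=\frac1s\|z\|_1+4\|p\|_1 .
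$$

In case (a), take $z$ from Lemma 4.2(a) and $p=Cz/4\in[-1,1]^k$. Then $Q_1=1$ and $R\le5$.

In case (b), let $(z,p)$ be arbitrary and put $t=\|Cz-4p\|_2$. Then $\|Cz\|_1\le4\|p\|_1+\sqrt k\,t$. Using Lemma 4.2(b) and then maximizing over $t$, we get

$$
\begin{aligned}
Q_1(z,p)&\le8\delta\|p\|_1+2\delta\sqrt k\,\|z\|_\infty t-kst^2\\
&\le8\delta\|p\|_1+\frac{\delta^2\|z\|_\infty^2}{s}\ \le\ 2\delta R(z,p).
\end{aligned}
$$

*Step 2: equal slacks and zero diagonal.* Let $\beta\ge1$ be a polynomially bounded integer that bounds the absolute values of the diagonal coefficients of $Q_1$. Put $K=s\beta/\delta$, which is an integer.

Replace each coordinate of $z$ by the average of a block of $K$ new variables. Replace each coordinate of $p$ by the average of a block of $4sK$ new variables. Let $d\in[-1,1]^{n_1}$ collect the new variables, and let $(z,p)$ denote its block averages. Then

$$
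sK\,R(z,p)\le\|d\|_1,
$$

with equality when $d$ is constant on blocks.

Regard $sK\,Q_1(z,p)$ as a quadratic form in $d$. Every block has at least $K$ elements, so the diagonal coefficients of this form have absolute value at most $sK\beta/K^2=\delta$. Let $B$ be its symmetric matrix with the diagonal set to zero. Then

$$
\big|d^TBd-sK\,Q_1(z,p)\big|\le\delta\|d\|_1\qquad\text{for all }d\in[-1,1]^{n_1}.
$$

In case (a), the block-constant vector obtained from Step 1 is nonzero and satisfies $d^TBd\ge(\frac15-\delta)\|d\|_1$. In case (b), we obtain $\rho(B,\mathbf 1)\le3\delta$.

*Step 3: nonnegative directions.* Let $n=2n_1$ and

$$
A=6\begin{pmatrix}B&-B\\-B&B\end{pmatrix}.
$$

This matrix has zero diagonal. For $x=(x',x'')$ we have $x^TAx=6(x'-x'')^TB(x'-x'')$.

In case (a), let $x'$ and $x''$ be the positive and negative parts of the vector $d$ from Step 2. Then $x\in[0,1]^n$ and, since $\delta<1/30$,

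$$
x^TAx\ge6\big(\tfrac15-\delta\big)\|x\|_1>\|x\|_1 .
$$

The rounding rule gives a point of $\{0,1\}^n$ with the same strict inequality.

In case (b), let $x\in[-1,1]^n$. Then $\|x'-x''\|_\infty\le2$ and $\|x'-x''\|_1\le\|x\|_1$. By (1),

$$
x^TAx\le36\delta\|x\|_1=\|x\|_1/G .
$$

All dimensions and encoding lengths are polynomial in $G$ and the size of $\Psi$. □

We can now prove the main result.

**Theorem 4.2.** *There is a constant $c>0$ with the following property. Let $\alpha(n)=n^{1/(\log\log n)^c}$. For rational $A\in S^n$ with zero diagonal and $n$ large, consider $(MP)$ with $u_i=0$, $v_i=1$ and*

$$
f(x)=\sum_{i=1}^nx_i-x^TAx .
$$

*It is NP-hard to distinguish between the following cases:*

*(a) $\bar x=0$ is not a global minimizer;*

*(b) $\rho(A,\mathbf 1)\le1/\alpha(n)$.*

*This holds however the variables are divided between $I$ and $J$.*

*Proof.* For every partition $I,J$, the data of Section 2 at $\bar x=0$ are $A$ and $w=\mathbf 1$. By Theorem 2.1, cases (a) and (b) are disjoint.

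Given a formula of large size $N$, put $\lambda=\log\log N$, and let $\Psi$ be the system given by the PCP theorem. Compute an integer $G$ between $N^{1/\lambda^{2c_0+1}}$ and twice that number. Since $q\le\lambda^{c_0}$, for large $N$ we have

$$
(2q+2)\log(72qG)\le4\lambda^{c_0}\Big(\log(144\lambda^{c_0})+\frac{\log N}{\lambda^{2c_0+1}}\Big)<\frac{\log N}{\lambda^{c_0}} .
$$

So an unsatisfiable formula gives $\operatorname{val}(\Psi)<(72qG)^{-(2q+2)}$.

Apply Theorem 4.1. Appending zero rows and columns to $A$ affects neither of its conclusions. We may therefore assume that $N\le n\le N^{c_1}$ for a constant $c_1$. With $c=2c_0+2$ and $N$ large,

$$
\alpha(n)\le N^{c_1/\lambda^{2c_0+2}}\le G .
$$

A satisfiable formula thus gives a point of $\{0,1\}^n\subseteq D$ with $f(x)<0=f(0)$, which is case (a). An unsatisfiable formula gives case (b). □

**Corollary 4.1 (Verifiable optimality conditions).** *Let $c$ be as in Theorem 4.2. Suppose that a test has factor $n^{1/(\log\log n)^c}$, for all large $n$, on the instances with equal positive slacks. If the test can be decided in polynomial time, then P = NP. If the set of instances satisfying it belongs to NP, then NP = coNP. Both conclusions persist when the instances are restricted to $I=\emptyset$, or to $J=\emptyset$.*

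*Proof.* The test fails in case (a) of Theorem 4.2 and holds in case (b). So it holds for the constructed instance exactly when the formula is unsatisfiable. □

**Corollary 4.2 (Hardness of QP-Ratio).** *For some constant $c>0$, it is NP-hard to approximate QP-Ratio within a factor $n^{1/(\log\log n)^c}$.*

*Proof.* The value of QP-Ratio is $\rho(A,\mathbf 1)$. It exceeds $1$ in case (a) of Theorem 4.2 and is at most $1/\alpha(n)$ in case (b). □

**Remark 4.1.** Theorem 4.1 applies to every constraint system, so a stronger PCP theorem gives a stronger bound. The polynomial-error case of the sliding scale conjecture [3] asserts the PCP theorem above with constant $q$ and soundness $N^{-\gamma}$, for some $\gamma>0$. Under that hypothesis we may take $G$ of order $N^{\gamma/(2q+3)}$. Theorem 4.2 and its corollaries then hold with $\alpha(n)=n^\varepsilon$ for some $\varepsilon>0$.
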